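# Averaging Versus Maximizing over an Unknown Change Propagation Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change that reaches $L$ sensors in an unknown order has $L!$ possible propagation patterns. A detector can average its posterior odds over the patterns, or maximize them as the multichart test of Kurt and Wang does. This paper asks how the two choices compare as the network grows. The average can be computed to any relative accuracy, on every data record, in randomized time nearly linear in $L$. The maximum is NP-hard to approximate within a factor $e^{cL}$. The delays also separate. When the change rate and the false alarm probability equal $1/L$, averaging gives delay $O(\log L)$, whereas the best calibrated multichart test has delay of order $(L\log L)^{1/4}$. The exact leading constant of the multichart delay is obtained over a wide range of parameters. In the same setting, the uniform-prior and estimation-based tests of Kurt and Wang have delays at least of order $L^{1/3}$ and $L$.

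## I. Introduction

A crack, a contaminant or an infection usually reaches the sensors of a network one after another, and the operator rarely knows the order beforehand. The alarm should follow soon after the first sensor is affected, and false alarms should be rare.

The order is a nuisance parameter, which can be removed by averaging or by maximizing. In sequential detection these two methods are often nearly interchangeable. We ask whether this remains true, in computation and in delay, for a propagation pattern in a large network.

### A. Literature Survey on Unknown Propagation Patterns

Raghavan and Veeravalli [2] introduced the joint-geometric propagation model with a known pattern. An unknown origin was added in [3], [4]. Kurt and Wang [1] allowed all $L!$ patterns and proposed a uniform-prior test and a multichart test. They established the first-order optimal delay of the latter for fixed $L$, under a condition on the signal strength, and found it generally better in simulations with $L=3$. Since they evaluate both tests by enumerating patterns, they recommend a third, estimation-based test for large networks.

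For a simultaneous change in an unknown subset of a fixed array, maximizing and averaging are both second-order optimal [5]. Large arrays are treated in [6], [7], where logarithmic delays appear, and sums of soft-thresholded CUSUM statistics are studied in [8]. Averaging over the affected set separately at each time is used in [9] for anomalies that move.

Our algorithm integrates products of linear forms using log-concavity. This idea was used for universal portfolios by Kalai and Vempala [10] and for topic models by Sontag and Roy [11]. Exact evaluation of such integrals is hard [12]. Writing factorial weights as exponential moments follows Barvinok [13].

### B. Contributions

We show that the posterior odds of the model in [1] are a short sum of log-concave integrals. This gives, to our knowledge, the first polynomial-time implementation of the posterior threshold test for an unknown pattern. The direct filter has $2^L$ states.

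We then prove that the multichart statistic is NP-hard to approximate, and we determine the exact asymptotic delay of the multichart test in large networks. Finally, we show that the other two tests of [1] cannot replace the true average.

### C. Organization

Sec. II gives the model. Sec. III treats averaging, Sec. IV maximizing, and Sec. V the remaining tests of [1]. Sec. VI concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Change Propagation Model

There are $L\ge2$ sensors. Given the change times, the measurements $z_{k,\ell}$ are independent, with density $f_0$ for $k<\Gamma_\ell$ and $f_1$ for $k\ge\Gamma_\ell$. The densities are mutually absolutely continuous, with K-L divergence $D=D(f_1,f_0)\in(0,\infty)$. They may be the laws of messages from a fixed quantizer. Put
$$Z_{k,\ell}=\log\frac{f_1(z_{k,\ell})}{f_0(z_{k,\ell})},\qquad h=\int\sqrt{f_0f_1}<1 .$$

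The pattern $\Pi=[\pi_1,\dots,\pi_L]$ is a uniform permutation. The first change time $\Gamma=\Gamma_{\pi_1}$ equals $s\ge1$ with probability $\rho(1-\rho)^{s-1}$. Each gap $\Gamma_{\pi_\ell}-\Gamma_{\pi_{\ell-1}}$ equals $j\ge0$ with probability $\lambda(1-\lambda)^j$. The pattern, $\Gamma$ and the gaps are independent, and $0<\rho,\lambda<1$.

The number $S_k$ of sensors affected by time $k$ therefore satisfies
$$S_{\Gamma+j}=\min\{L,\,1+B_0+\dots+B_j\},\tag{1}$$
where the $B_i$ are i.i.d. geometric on $\{0,1,\dots\}$ with mean $v=\lambda/(1-\lambda)$.

We write $\mathbb P_\infty$ for the law without a change. Positive constants $c,C$ depend only on $f_0,f_1,\lambda$ and may vary from line to line.

### B. Decision Statistics

Fix a time $k$ and set
$$y_{\ell,t}=\lambda\exp\sum_{j=t}^kZ_{j,\ell}\quad(t\le k),\qquad y_{\ell,k+1}=1 .$$
Let $\gamma\in\{1,\dots,k+1\}^L$ list candidate change times, where $k+1$ means "not yet". Write $s=\min_\ell\gamma_\ell$ and $u=\max_\ell\gamma_\ell$. We say that $\gamma$ *follows* $\Pi$ if $\gamma_{\pi_1}\le\dots\le\gamma_{\pi_L}$.

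Given $\Pi$, such a vector with $n\ge1$ entries at most $k$ has probability $\rho(1-\rho)^{s-1}\lambda^{n-1}(1-\lambda)^{u-s}$. Hence the posterior odds of $\{\Gamma\le k\}$, given $\Pi$ and the data $I_k$ up to time $k$, are
$$O_k^\Pi=\frac\rho\lambda\sum_{\gamma\text{ follows }\Pi,\ s\le k}(1-\rho)^{s-1-k}(1-\lambda)^{u-s}\prod_\ell y_{\ell,\gamma_\ell}.\tag{2}$$
The two statistics to be compared are
$$O_k=\frac1{L!}\sum_\Pi O_k^\Pi=\frac{\mathbb P(\Gamma\le k\mid I_k)}{\mathbb P(\Gamma>k\mid I_k)},\qquad M_k=\max_\Pi O_k^\Pi .$$

*Remark 1:* The uniform-prior recursion of [1] does not compute $O_k$. Its derivation keeps the weight $1/L!$ on each pattern after conditioning on the past data. For example, take $L=k=2$ and the event that one sensor changes at time 1 and the other after time 2. It contributes to $O_2$ through $e^{Z_{1,1}+Z_{2,1}}+e^{Z_{1,2}+Z_{2,2}}$. The recursion replaces this by $\frac12(e^{Z_{1,1}}+e^{Z_{1,2}})(e^{Z_{2,1}}+e^{Z_{2,2}})$.

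### C. Problem Formulation

Let $\mathrm{PFA}(\tau)=\mathbb P(\tau<\Gamma)$ and $\mathrm{ADD}(\tau)=\mathbb E(\tau-\Gamma)^+$. We require $\mathrm{PFA}\le\alpha\le1/2$ and put $b=\log\frac1{\rho\alpha}$. The posterior threshold test and the multichart test of [1] are
$$\tau_A=\min\{k:O_k\ge A\},\qquad \nu(\beta)=\min\{k:V_k\ge\beta\},$$
where $V_k=\log(M_k/\rho)$. Note that $\mathrm{PFA}(\tau_A)=\mathbb E[1/(1+O_{\tau_A})]\le1/(1+A)$.

Upper bounds on cost count arithmetic operations. Hardness refers to inputs that are arrays of positive rational likelihood ratios. Every such array can occur under a Gaussian mean shift.

## III. Averaging over the Patterns

### A. Integral Representation

For $s\le u$, define polynomials in $x=(x_s,\dots,x_u)$ by
$$F_{s,u}(x)=\prod_{\ell=1}^L\sum_{t=s}^uy_{\ell,t}x_t,\qquad P_{s,u}=\frac{\partial^2F_{s,u}}{\partial x_s\,\partial x_u}.$$

**Proposition 1:** We have $O_k=\sum_{s=1}^k\sum_{u=s}^{k+1}O_k^{s,u}$, where
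$$O_k^{s,u}=\frac{\rho(1-\rho)^{s-1-k}(1-\lambda)^{u-s}}{\lambda\,L!}\int_{x>0}P_{s,u}(x)\,e^{-\sum_tx_t}\,dx .\tag{3}$$
Every integrand in (3) is log-concave.

*Proof:* A vector $\gamma$ with $n_t$ entries equal to $t$ follows exactly $\prod_tn_t!$ patterns. Expanding $F_{s,u}$ gives one term $\prod_\ell y_{\ell,\gamma_\ell}\prod_tx_t^{n_t}$ for each $\gamma\in\{s,\dots,u\}^L$. The differentiation and integration in (3) send $\prod_tx_t^{n_t}$ to $\prod_tn_t!$ if $n_s,n_u\ge1$, and to zero otherwise. This includes the case $s=u$. Averaging (2) over $\Pi$ gives (3).

Every nonzero partial derivative, of any order, of a product of linear forms with positive coefficients is log-concave on the positive orthant. This result goes back to Gårding; see [14, Proposition 2.2 and Theorem 2.30]. ∎

The dimension of (3) is a number of time steps. The number of sensors matters mainly through the cost of evaluating the integrand.

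**Proposition 2:** For every data record, $O_k^{s,u}$ can be estimated within a factor $e^{\epsilon}$, with probability at least $1-\delta$, in
$$L\cdot\mathrm{poly}\big(u-s+1,\ \log L,\ 1/\epsilon,\ \log(1/\delta)\big)$$
operations. The same holds for $O_k$, with $k$ in place of $u-s+1$.

*Proof:* See Appendix A. ∎

### B. The Sequential Test

The next lemma shows that only a short window of data is needed.

**Lemma 1:** (a) Let $k=\Gamma+w-1$ and $G_k=\sum_\ell\sum_{t=\Gamma_\ell}^kZ_{t,\ell}$. With probability at least $1-Ce^{-cw}$,
$$S_k\le C(w\wedge L),\qquad G_k\ge c\,w(w\wedge L).$$

(b) There is a constant $L_0$ such that, for $L\ge L_0$, $A\le2/\alpha$ and $w\ge C(\log L+\sqrt b+b/L)$,
$$\mathbb P(\tau_A\ge\Gamma+w)\le Ce^{-cw}.$$

*Proof:* (a) Chernoff bounds in (1) give $S_k\le1+2vw$ and $S_{\Gamma+\lfloor w/2\rfloor}\ge L\wedge(vw/4)$, except with probability $Ce^{-cw}$. In that case $G_k$ has $N\ge cw(w\wedge L)$ terms, and $N\ge w$ always. Since $\mathbb E[e^{-G_k/2}\mid N]=h^N$, Markov's inequality gives $\mathbb P(G_k<N|\log h|)\le h^{w/2}$.

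(b) Keep in $O_k$ only the true vector $\gamma_\ell=\Gamma_\ell\wedge(k+1)$. It follows at least $(L-S_k)!$ patterns, so
$$\log(O_k/\rho)\ge G_k-S_k\log(L/\lambda)-w|\log(1-\lambda)|.$$
On the event in (a), for the stated $L$ and $w$, this is at least $\frac c2w(w\wedge L)\ge b+\log2$. ∎

Let $O_k^W$ be the sum of the terms (3) with $s>k-W$, and let $\underline O_k=\sum_sO_k^{s,s}$. Both are at most $O_k$. The second serves as a safeguard in case the change leaves the window undetected.

> **Algorithm 1** (procedure at the fusion center)
>
> 1. Set $\eta=c_0(\epsilon\rho\alpha/L)^3$, $W=\lceil C_0\log(1/\eta)\rceil$ and $\underline O_0=0$.
> 2. At time $k$, update $\underline O_k=(\underline O_{k-1}+\rho\lambda^{L-1})\,e^{\sum_\ell Z_{k,\ell}}/(1-\rho)$.
> 3. Using Proposition 2 and fresh randomness, compute $\hat O_k$ that lies in $[e^{-\epsilon/2}O_k^W,\,O_k^W]$ except with probability $\rho\eta$.
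> 4. If $\max\{\hat O_k,\underline O_k\}\ge1/\alpha$, stop and set $T=k$.

**Proposition 3:** There are constants $c_0,C_0$ such that the following hold for $L\ge L_0$ and $0<\epsilon\le1/2$.

(a) Each time step costs $L\cdot\mathrm{poly}(\log L,b,1/\epsilon)$ operations.

(b) $\mathrm{PFA}(T)\le\alpha$, and $\tau_{1/\alpha}\le T\le\tau_{e^\epsilon/\alpha}$ with probability at least $1-\epsilon$.

(c) $\mathrm{ADD}(T)\le\mathrm{ADD}(\tau_{e^\epsilon/\alpha})+\epsilon\le C(\log L+\sqrt b+b/L)$.

*Proof:* See Appendix B. ∎

## IV. Maximizing over the Patterns

### A. Computational Complexity

**Proposition 4:** Fix rational $\rho$ and $\lambda$. For some $c>0$, it is NP-hard to approximate $M_k$ within a factor $e^{cL}$. Deciding whether the multichart test stops on a given record, with a given rational $e^\beta$, is NP-complete.

*Proof:* Take a graph on $\{1,\dots,n\}$ with maximum degree 3 and independence number $\iota$. For some $\epsilon_0>0$, approximating $\iota$ within $\epsilon_0n$ is NP-hard [15]. Let $k=4n+1$, and create $L\le5n$ sensors, each with a set of *allowed* times:

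- a marker for each $j=0,\dots,n$, with allowed time $4j+1$;
- a sensor for each vertex $i$, with allowed times $4i-2$ and $4i$;
- a sensor for each edge $ij$, with allowed times $4i-1$ and $4j-1$.

Let $N(\Pi)$ count the vectors of allowed times that follow $\Pi$. We claim that $\max_\Pi N(\Pi)=2^\iota$.

Suppose $N(\Pi)>0$. Then the markers appear in their natural order. Each edge sensor lies between markers $i-1$ and $i$ for one of its endpoints $i$, which forces its time to be $4i-1$. These endpoints form a vertex cover $U$. For $i\in U$, the vertex sensor precedes or follows a sensor with time $4i-1$, so it has at most one choice. Thus $N(\Pi)\le2^{n-|U|}\le2^\iota$.

Conversely, assign each edge to an endpoint in a minimum vertex cover. Between markers $i-1$ and $i$, place vertex sensor $i$ and then the edges assigned to $i$. The $\iota$ vertices outside the cover have two free choices each, which proves the claim.

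Now put $\omega=\rho\lambda^{L-1}(1-\lambda)^{k-1}$ and $K=\lceil2/\omega\rceil$. Set $a_{\ell,t}=K^2$ at allowed times, $a_{\ell,t}=K$ at other $t\le k$, and $a_{\ell,k+1}=1$. The record $e^{Z_{t,\ell}}=a_{\ell,t}/a_{\ell,t+1}$ has polynomial bit length.

Given $\Pi$, each vector counted by $N(\Pi)$ has prior probability $\omega$ and likelihood ratio $K^{2L}$. All other vectors have likelihood ratio at most $K^{2L-1}$. With $\Lambda=\omega K^{2L}(1-\rho)^{-k}$, we obtain
$$2^\iota\le M_k/\Lambda\le2^\iota+\tfrac12 .$$
This proves the first assertion.

At times $j<k$, every likelihood ratio is at most $K^L$, so $M_j\le K^L(1-\rho)^{-k}<\Lambda$. For an integer $r\ge0$, the test with $\rho e^\beta=2^r\Lambda$ therefore stops by time $k$ exactly when $\iota\ge r$. The problem is in NP because $O_j^\Pi$ is computed by a recursion with $L+1$ states [2]. ∎

### B. Detection Delay in Large Networks

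Let $C_\infty=\sup_{j\ge0}\sum_{t=1}^jZ_{t,1}$ under $\mathbb P_\infty$. Its law is the stationary law of the CUSUM statistic. It has unbounded support, and $\mathbb P_\infty(C_\infty>x)\le e^{-x}$. Hence $(C_\infty+\log\lambda)^+$ has a finite mean $m>0$ and a finite variance $\sigma^2>0$.

We fix $f_0,f_1,\lambda$ and consider the rare change regime
$$L\to\infty,\quad\alpha\to0,\quad\rho\log^2L\to0,\quad\liminf\frac b{\log L}>\frac14,\quad\frac bL\to0.\tag{4}$$

**Proposition 5:** Under (4),
$$\inf_{\beta:\ \mathrm{PFA}(\nu(\beta))\le\alpha}\mathrm{ADD}(\nu(\beta))\ \sim\ t_*:=\left[\frac{2\sigma\sqrt{2L}}{vD}\Big(\sqrt b-\tfrac12\sqrt{\log L}\Big)\right]^{1/2}.$$

*Proof:* See Appendix C. ∎

The formula reflects the following mechanism. Maximizing lets each sensor choose its own best change time, so even without a change $V_k$ fluctuates around $mL$ on the scale $\sqrt L$. The threshold must be about $mL+\sigma\sqrt{2Lb}$. In $t$ steps the change adds $vDt^2/2$, and the largest fluctuation during these $t\approx L^{1/4}$ steps supplies the remainder.

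Since $t_*\asymp(Lb)^{1/4}$, Propositions 3 and 5 give the following.

**Corollary 1:** Under (4), every multichart test with $\mathrm{PFA}\le\alpha$ satisfies
$$\frac{\mathrm{ADD}(\nu(\beta))}{\mathrm{ADD}(T)}\ge\frac{c\,(Lb)^{1/4}}{\log L+\sqrt b}\to\infty .$$

*Remark 2:* The threshold $\beta=b$ in [1, Proposition 5] controls each chart separately. It does not control their minimum, and under (4) it gives $\mathrm{PFA}\to1$ (Appendix C, Step 3). For fixed $L$, adding $\log L!$ to $\beta$ restores the constraint by a union bound and leaves the first-order delay in [1] unchanged.

## V. The Uniform-Prior and Estimation-Based Tests

Let $\mathsf T$ be the transition matrix of $S_k$. The other two centralized tests of [1] start from $p_0=(1/\rho,0,\dots,0)$, run the recursion
$$p_k^n=\frac{\delta_k^n}{1-\rho}\sum_{i\le n}p_{k-1}^i\mathsf T_{in},\qquad 0\le n\le L,\tag{5}$$
and stop when $\log\sum_{n\ge1}p_k^n\ge\beta$.

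In the *uniform-prior test*, $\delta_k^n$ is the average of $\exp\sum_{\ell\in U}Z_{k,\ell}$ over all sets $U$ of size $n$.

The *estimation-based test* uses a single set $U$, namely the first $n$ sensors of an estimated pattern. The estimate is built from the CUSUM statistics $C_{k,\ell}=(C_{k-1,\ell}+Z_{k,\ell})^+$, with $C_{0,\ell}=0$. Sensors with $C_{k,\ell}\ge\xi$ come first, in decreasing order, and the rest follow in random order.

**Proposition 6:** Let $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(\mu,1)$, with $\mu\ne0$ and $\xi>0$ fixed. Let $L\to\infty$ and $\rho,\alpha\to0$. For any thresholds giving $\mathrm{PFA}\le\alpha$, eventually:

(a) the uniform-prior test has $\mathrm{ADD}\ge c\min\{L^{1/3},1/\rho\}$;

(b) the estimation-based test has $\mathrm{ADD}\ge c_\xi/\rho$, where $c_\xi>0$.

*Proof:* See Appendix D. ∎

**Table I.** Delay in the Gaussian model with $\rho=\alpha=1/L$.

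| Test | Delay subject to $\mathrm{PFA}\le\alpha$ |
|---|---|
| Algorithm 1 | $O(\log L)$ |
| Multichart, best threshold | $\Theta\big((L\log L)^{1/4}\big)$ |
| Uniform-prior | $\Omega(L^{1/3})$ |
| Estimation-based, fixed $\xi$ | $\Omega(L)$ |

## VI. Concluding Remarks

In a large network, averaging over the propagation pattern is both tractable and much faster to detect than maximizing. The advantage of the multichart test reported in [1] was measured against a recursion that does not compute the average.

Algorithm 1 reproduces the posterior threshold test. We do not claim that it solves the Bayesian stopping problem exactly. Its cost includes the large polynomial factors of volume algorithms, and we have not evaluated it numerically. Proposition 4 is a worst-case statement about unquantized data.

## Appendix

### A. Proof of Proposition 2

We use the theorem of Dyer, Frieze and Kannan [16]. Suppose a convex body in $\mathbb R^d$ is given by a membership oracle, an inner ball of radius $r$ and an outer ball of radius $R$. Then its volume can be estimated within a factor $1\pm\epsilon$, with probability $1-\delta$, in $\mathrm{poly}(d,\log(R/r),1/\epsilon,\log(1/\delta))$ steps and oracle calls. The reduction below is standard. We give it to show that the number of calls is polylogarithmic in $L$ and independent of the data.

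Let $d=u-s+1$, $P=P_{s,u}$ and $\epsilon<1/4$. The value $P(x)$ is the coefficient of $\theta_1\theta_2$ in
$$\prod_\ell\Big(\sum_ty_{\ell,t}x_t+\theta_1y_{\ell,s}+\theta_2y_{\ell,u}\Big).$$
It can thus be computed in $O(Ld)$ operations, and its gradient similarly in $O(Ld^2)$.

The integrand in (3) is a positive combination of products of gamma densities with shapes in $[1,L]$. Each such gamma density is bounded by 1 and has mean at most $L$. So the cube $Q=[\epsilon/d,\,Ld/\epsilon]^d$ carries a fraction at least $1-2\epsilon$ of the integral.

On $Q$, the concave function $\psi=\log P-\sum_tx_t$ varies by at most
$$\Omega=L\log(Ld^2/\epsilon^2)+Ld^2/\epsilon .$$
The ellipsoid method [17] finds $x^*\in Q$ with $\psi(x^*)\ge\max_Q\psi-\epsilon$ in $\mathrm{poly}(d,\log(\Omega/\epsilon))$ steps. For $j\ge1$, let
$$K_j=\{x\in Q:\psi(x)\ge\psi(x^*)-j\epsilon\}.$$
By concavity, $K_j$ is convex and contains the cube $x^*+(\epsilon/\Omega)(Q-x^*)$.

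If $j$ is the first index with $x\in K_j$, then $\psi(x)$ is within $2\epsilon$ of $\psi(x^*)-j\epsilon$. Therefore $\int_Qe^\psi$ is within a factor $e^{2\epsilon}$ of
$$e^{\psi(x^*)}(1-e^{-\epsilon})\sum_{j\ge1}e^{-j\epsilon}\,\mathrm{vol}(K_j).$$
Since $\mathrm{vol}(K_1)\ge(\epsilon/\Omega)^d\,\mathrm{vol}(Q)$, the terms with $j>\lceil\epsilon^{-1}(d+1)\log(\Omega/\epsilon)\rceil$ contribute a fraction at most $\epsilon$. Apply [16] to the remaining terms, divide $\delta$ among the calls, and rescale $\epsilon$. For $O_k$, add the $O(k^2)$ positive terms (3). ∎

### B. Proof of Proposition 3

Part (a) follows from Proposition 2, since $O_k^W$ has $O(W^2)$ terms of dimension at most $W+1$.

Let $T_0\ge T$ be the first time that $\underline O_k\ge1/\alpha$. Keeping only the term $s=\Gamma_{\pi_L}$ and using Markov's inequality gives
$$\mathbb P(T_0\ge\Gamma_{\pi_L}+w)\le e^{b/2}\lambda^{-L/2}h^{Lw}.$$
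Hence $\mathbb E[((T_0-\Gamma)^+)^2]\le C(L+b)^2$.

The probability that Step 3 fails at some time $k\le T_0$ is at most $\rho\eta\,\mathbb ET_0\le C(L+b)\eta$. Without such a failure, $T\ge\tau_{1/\alpha}$. Thus
$$\mathrm{PFA}(T)\le\frac\alpha{1+\alpha}+C(L+b)\eta .\tag{6}$$

Let $\tau=\tau_{e^\epsilon/\alpha}$. Since $\mathbb P(\Gamma\le\tau\mid I_\tau)\ge1/2$,
$$\mathbb E\big[1-O_\tau^W/O_\tau\big]\le2\,\mathbb P(\Gamma\le\tau-W)\le\eta$$
by Lemma 1(b), if $C_0$ is large. So $O_\tau^W\ge e^{-\epsilon/2}O_\tau$ except with probability $4\eta/\epsilon$. When this holds and Step 3 has not failed, $T\le\tau$. Therefore $\mathbb P(T>\tau)\le C(L+b)\eta/\epsilon$, and the Cauchy–Schwarz inequality gives
$$\mathrm{ADD}(T)\le\mathrm{ADD}(\tau)+C\sqrt{(L+b)^3\eta/\epsilon}.\tag{7}$$
Now $L+b\le L/(\rho\alpha)$. For small $c_0$, the two failure bounds, (6), (7) and Lemma 1(b) give (b) and (c). ∎

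### C. Proof of Proposition 5

Put
$$H=\lceil\log^2L\rceil,\qquad \beta_\zeta=mL+\sigma\zeta\sqrt{2L},\qquad g=\sqrt b-\tfrac12\sqrt{\log L}.$$
Then $vDt_*^2/2=\sigma g\sqrt{2L}$. By (4), $g\asymp\sqrt b$ and $t_*\asymp(Lb)^{1/4}=o(\sqrt L)$. Fix $\delta\in(0,1)$, and fix $\epsilon>0$ such that eventually $\delta g\ge3\epsilon\sqrt b$.

*Step 1: comparison with sums over sensors.* Define
$$X_{k,\ell}=\max_{k-H<t\le k+1}\log y_{\ell,t},\qquad R_{k,\ell}=\sum_{t\le k-H}(1-\rho)^{t-1-k}y_{\ell,t},$$
where $t\ge1$, and let $Y_{k,\ell}=\max\{X_{k,\ell},\log R_{k,\ell}\}$. Note that $X_{k,\ell}\ge0$.

Every $\gamma$ follows some pattern. So (2) gives, for every $\gamma$ with $s\le k$,
$$V_k\ge\sum_\ell\log y_{\ell,\gamma_\ell}-(k+1-s)|\log(1-\lambda)|.\tag{8}$$

For an upper bound, fix $\Pi$ and group the terms of (2) by the vector $(\max\{\gamma_\ell,k-H\})_\ell$. This vector is monotone along $\Pi$, so there are at most $(L+1)^{H+1}$ groups. Also
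$$(1-\rho)^{s-1-k}\le(1-\rho)^{-H}\prod_{\ell:\gamma_\ell\le k-H}(1-\rho)^{\gamma_\ell-1-k}.$$
After dropping the order constraint within a group, its sum is at most $(1-\rho)^{-H}\prod_\ell e^{Y_{k,\ell}}$. Hence
$$V_k\le\sum_\ell Y_{k,\ell}+C\log^3L.\tag{9}$$

*Step 2: tails without a change.* Let $\zeta\to\infty$ with $\zeta=o(\sqrt L)$, and let $L'=L-\lceil\sqrt L\rceil$. We claim that, uniformly in $k$,
$$\mathbb P_\infty\Big(\sum_{\ell\le L}Y_{k,\ell}\ge\beta_\zeta\Big)\le e^{-(1+o(1))\zeta^2},\tag{10}$$
$$\mathbb P_\infty\Big(\sum_{\ell\le L'}X_{k,\ell}\ge\beta_\zeta\Big)\ge e^{-(1+o(1))\zeta^2}\qquad(k\ge H).\tag{11}$$
Both bounds are unaffected by adding $o(\zeta\sqrt L)$ to the level.

Extend the data to all negative times. Let $X_\ell^*=\sup_{t\le k+1}\log y_{\ell,t}$, and let $R_\ell^*$ be $R_{k,\ell}$ summed over the infinite past. The $X_\ell^*$ are i.i.d. copies of $(C_\infty+\log\lambda)^+$. With $E_\ell=\log(1+R_\ell^*)$,
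$$Y_{k,\ell}\le X_\ell^*+E_\ell,\qquad X_{k,\ell}\ge X_\ell^*-E_\ell\quad(k\ge H).$$
For large $L$,
$$\mathbb E_\infty\sqrt{R_\ell^*}\le\sum_{j>H}\big(h/\sqrt{1-\rho}\big)^j\le1/L .$$
It follows that $\mathbb E_\infty E_\ell\le1/L$ and $\mathbb P_\infty(\sum_\ell E_\ell>x)\le e^{1-x/2}$. Take $x=\zeta^{3/2}L^{1/4}$, which is $o(\zeta\sqrt L)$ and much larger than $\zeta^2$.

It remains to apply the moderate deviation theorem [18, Theorem 3.7.1] to the $X_\ell^*$. For i.i.d. variables with variance $\sigma^2$ and an exponential moment, it states that a centered sum of $L$ terms exceeds $a$ with log-probability asymptotic to $-a^2/(2L\sigma^2)$, whenever $\sqrt L\ll a\ll L$. This proves (10) and (11).

*Step 3: calibration.* For $\zeta=(1+\epsilon)\sqrt b$, (9) and (10) give
$$\mathrm{PFA}(\nu(\beta_\zeta))\le\sum_{k\ge1}(1-\rho)^ke^{-b}\le\alpha .$$

For $\zeta=(1-\epsilon)\sqrt b$, use (8) with the maximizers defining $X_{k,\ell}$, at times $k=H,2H,\dots$. By (11), these are independent trials, each forcing an alarm with some probability $p\ge e^{-(1-\epsilon)b}$. Hence
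$$\mathrm{PFA}\ge\sum_{j\ge1}(1-\rho)^{jH}p(1-p)^{j-1}\ge\frac{p(1-\rho H)}{p+\rho H}.$$
This exceeds $\alpha$ eventually, because $\rho H\to0$ and $p/(\rho H)\ge\alpha e^{\epsilon b}/H\ge4\alpha$. So every admissible threshold exceeds $\beta_{(1-\epsilon)\sqrt b}$.

For $\beta=b=o(L)$, the law of large numbers gives $p\to1$. This proves the assertion in Remark 2.

*Step 4: lower bound on the delay.* Generate the data from a no-change array by replacing its post-change entries with independent samples from $f_1$. A superscript $0$ refers to the no-change array.

Let $w=\lfloor(1-\delta)t_*\rfloor$ and $n_\ell=(\Gamma+w-\Gamma_\ell)^+$. Let $J_\ell\ge0$ be the largest sum of consecutive terms among the first $n_\ell$ post-change values of $Z_{t,\ell}$. Put
$$\Xi_\ell=\sum_{t\le\Gamma_\ell}(1-\rho)^{t-\Gamma_\ell}\exp\sum_{j=t}^{\Gamma_\ell-1}Z_{j,\ell}\ \ge1 .$$
Splitting the candidate times at $\Gamma_\ell$ shows that, for $\Gamma_\ell\le k<\Gamma+w$,
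$$Y_{k,\ell}\le J_\ell+\log\Xi_\ell+\log(w+1)+w|\log(1-\rho)|.$$

Given the change times, $\mathbb E\sqrt{\Xi_\ell}\le C$. Also $\mathbb E|J_\ell-n_\ell D|=o(w)$ uniformly in $n_\ell\le w$, by the strong law and uniform integrability. By (1), $O_P(w)$ sensors have $n_\ell>0$, and $\sum_\ell n_\ell=(1+o_P(1))vw^2/2$. So, with probability tending to one, for all $k\in[\Gamma,\Gamma+w)$,
$$V_k\le\sum_\ell Y^0_{k,\ell}+(1-\delta)\sigma g\sqrt{2L}.$$

On this event, an admissible test can stop in the interval only if $\sum_\ell Y_{k,\ell}^0$ reaches $\beta_\zeta$ with $\zeta=\frac12\sqrt{\log L}+2\epsilon\sqrt b$. By (10), that has probability at most
$$wL^{-1/4}e^{-3\epsilon^2b}\le Cb^{1/4}e^{-3\epsilon^2b}\to0 .$$
Since $\mathrm{PFA}\le\alpha\to0$, we conclude that $\mathrm{ADD}\ge(1-\delta-o(1))t_*$.

*Step 5: upper bound in probability.* Let $\nu=\nu(\beta)$ with $\beta=\beta_{(1+\epsilon)\sqrt b}$, and let $w=\lceil(1+\delta)t_*\rceil$. At the times $k=\Gamma+w+iH$, $1\le i\le\delta t_*/H$, sum $X^0_{k,\ell}$ over the last $L'$ sensors of $\Pi$. Call the trial a success if the sum reaches $\beta_\zeta$ with $\zeta=\frac{1-\epsilon}2\sqrt{\log L}$.

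There are at least $L^{1/4-o(1)}$ independent trials. By (11), each succeeds with probability at least $L^{-(1-\epsilon)^2/4-o(1)}$. So some trial succeeds with probability tending to one.

The first successful time $k$ is independent of the gaps and of the post-change samples. With probability tending to one, therefore,
$$S_k\le\sqrt L,\qquad G_k\ge(1+\delta)\sigma g\sqrt{2L}.$$
In (8), give the affected sensors their true change times, the last $L'$ sensors their maximizers, and all others the time $k+1$. The penalty in (8) is $O(t_*)=o(\sqrt L)$, and
$$\zeta+(1+\delta)g\ge(1-\epsilon)\sqrt b+\delta g\ge(1+2\epsilon)\sqrt b .$$
Hence $V_k\ge\beta$, and $\mathbb P(\nu\le\Gamma+(1+2\delta)t_*+1)\to1$.

*Step 6: uniform integrability.* Let $w\ge C't_*$ with $C'$ large. Put $k=\Gamma+w-1$ and $\phi=w(w\wedge L)$. In (8), use the true times for affected sensors and the maximizers for all others.

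On the event of Lemma 1(a), $G_k\ge c\phi$. Each of $mS_k+1$, $\beta-mL$ and the penalty in (8) is then at most $c\phi/4$. So $V_k<\beta$ forces the sum of $X_{k,\ell}$ over unaffected sensors to fall $c\phi/4$ below its mean, which is at least $m(L-S_k)-1$.

Given the change times, these summands are independent and nonnegative, with bounded second moments. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, bounds the probability of this fall by $e^{-c\phi^2/L}$. Since $\phi\ge wt_*$ and $t_*^4\ge L$ eventually,
$$\mathbb P(\nu\ge\Gamma+w)\le Ce^{-cw}+e^{-c(w/t_*)^2}.$$
Thus $(\nu-\Gamma)^+/t_*$ is uniformly integrable, and Step 5 gives $\mathrm{ADD}(\nu)\le(1+2\delta+o(1))t_*$. Letting $\delta\to0$ completes the proof. ∎

### D. Proof of Proposition 6

(a) The stopping time $\tau$ is unchanged if the samples at each time are shuffled by independent uniform permutations. After shuffling, and given the counts $S_t$, the sample vectors are independent with laws $Q_{S_t}$. Here $Q_n$ places $f_1$ on a uniform set of $n$ sensors.

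Let $\chi=e^{\mu^2}-1$, and let $U,U'$ be two independent such sets. Then
$$\int\frac{(dQ_n)^2}{dQ_0}=\mathbb E(1+\chi)^{|U\cap U'|}\le\sum_j\binom nj\chi^j\Big(\frac nL\Big)^j\le e^{\chi n^2/L}.$$
By Jensen's inequality, $D(Q_n,Q_0)\le\chi n^2/L$. By convexity and (1), given $\Gamma=s$, the shuffled data before time $s+w$ have divergence at most $Cw^3/L$ from $\mathbb P_\infty$. Pinsker's inequality yields
$$\mathbb P(\tau<\Gamma+w)\le\sum_s\rho(1-\rho)^{s-1}\mathbb P_\infty(\tau<s+w)+\sqrt{Cw^3/L}\le\frac{\alpha}{(1-\rho)^w}+\sqrt{Cw^3/L}.$$
For $w=\lfloor c\min\{L^{1/3},1/\rho\}\rfloor$ this is at most $1/2$, so $\mathrm{ADD}\ge w/2$.

(b) We first show that the statistic grows linearly without a change. Let $Z$ be a pre-change log-likelihood ratio independent of $C_\infty$. Stationarity gives $\mathbb E(C_\infty+Z-\xi)^+=\mathbb E(C_\infty-\xi)^+$. Hence
$$\kappa:=\mathbb E\big[Z\,\mathbb I(C_\infty+Z\ge\xi)\big]=\mathbb E\big[(C_\infty-\xi)\{\mathbb I(C_\infty\ge\xi)-\mathbb I(C_\infty+Z\ge\xi)\}\big].$$
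The last integrand is nonnegative and not almost surely zero, so $\kappa>0$.

Take $n=\lfloor L\,\mathbb P(C_\infty\ge\xi)\rfloor$. At time $j$, the first $n$ listed sensors and the set $\{\ell:C_{j,\ell}\ge\xi\}$ are nested. As $j,L\to\infty$, their sizes differ by $o(L)$ in mean. By the Cauchy–Schwarz inequality, so do the sums of $Z_{j,\ell}$ over them. Thus $L^{-1}\log\delta_j^n\to\kappa$ in mean under $\mathbb P_\infty$.

From (5),
$$p_k^n\ge\lambda^{n-1}(1-\lambda)^k\prod_{j\le k}\delta_j^n .$$
At $k_0=\lfloor1/\rho\rfloor$, the statistic therefore exceeds $\kappa Lk_0/2$ with $\mathbb P_\infty$-probability tending to one. Since $\mathbb P(\Gamma>k_0)\to1/e$, every admissible threshold satisfies $\beta>\kappa Lk_0/2$.

On the other hand, $\mathsf T$ is stochastic. So up to time $k$ the statistic is at most
$$\log(1/\rho)+k|\log(1-\rho)|+\sum_{j\le k}\sum_\ell Z_{j,\ell}^+ .$$
At $k_1=\lfloor\epsilon k_0\rfloor$, this has conditional mean at most $CLk_1$ given $\Gamma$. For a small fixed $\epsilon$, Markov's inequality gives $\mathbb P(\tau>k_1\mid\Gamma)\ge1/2$. Therefore
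$$\mathrm{ADD}\ge\tfrac14k_1\,\mathbb P(\Gamma\le k_1/2)\ge c_\xi/\rho .\qquad∎$$
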